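# Regression Calibration When a Confounder Is Collected in Only One Study: Identification and Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression calibration combines a main study, which records the outcome, with an external validation study, which records the true exposure. After comparing four estimators, Tang, Spiegelman, Wu and Wang concluded that confounders must be collected in both studies. We ask whether this holds for every estimator, and what is lost when a confounder is collected in only one. Leaving covariate effects unrestricted, we show that a single function of the surrogate–covariate distribution determines the minimax error, whichever study lacks the covariates. Suppose that this study has size $N$ and that the surrogate has normal residuals. For a categorical covariate, the error is of order $N^{-1/2}$ under a fixed distribution and $N^{-1/(4K-2)}$ under the least favorable distribution on $K$ categories. For continuous covariates with a smooth positive density on a rectangle and a linear effect on the surrogate, it is of order $\log\log N/\log N$ with one covariate and $(\log\log N)^{-1/2}$ with two. We find the exact constants in both cases and a data-driven estimator that attains them. With three or more such covariates, the effect is not identified. With Laplace residuals, the parametric rate is available however many there are.

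## 1 Introduction

Regression calibration corrects an exposure effect for measurement error by fitting a measurement error model (MEM) in a validation study and an outcome model in a main study [1]. Tang et al. [2,3] used directed acyclic graphs (DAGs) to decide which covariates belong in each model. They also gave a rule for study design: common causes of the outcome and of either the true exposure or the measurement error have to be collected in both studies.

That rule was derived from the bias of four particular estimators. A different estimator might do without the covariate in one study. This matters because the two studies are often run by different investigators with different questionnaires. In this paper, we determine when a consistent estimator exists and how accurate the best one can be.

Several earlier results bear on the question. Guo et al. [4] corrected for measurement error with a calibration sample that lacks the covariates, assuming that they do not affect the error. When the effect of a missing covariate is parametric, nonlinearity in its regression on the observed variables can give identification [5,6]. D'Haultfœuille et al. [7] obtained sharp bounds in a combined-data model that is linear in the missing covariates. We allow these covariates to affect the exposure, the error and the outcome through unrestricted functions. The resulting moment condition is a partially linear instrumental regression, for which Florens et al. [8] gave operator conditions for identification and for root-$N$ estimation. Our general identification criterion is of their type. To our knowledge, its explicit evaluation and the minimax risks below are new, including the regimes in which root-$N$ estimation is impossible.

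Section 2 sets out the estimand, the designs and the estimators. Section 3 gives the results on identification and minimax risk, and section 4 works through an example. Section 5 is a discussion. All proofs are in the supplemental material (SM) that follows the references.

## 2 Causal Estimand, Study Designs and Estimators

### 2.1 Causal Estimand and Models

Let $X$, $Z$ and $Y$ be the true exposure, the surrogate and the outcome, all square-integrable scalars, and let $V$ be a vector of covariates. As in [2], we assume consistency, exchangeability given $V$, and the following conditions:

- **C.1** Surrogacy: $Y\perp Z\mid X,V$.
- **C.2** Outcome model: $E[Y|X,V]=\beta X+g_Y(V)$.
- **C.3** MEM: $E[X|Z,V]=\alpha Z+g_X(V)$, with $\alpha\ne0$.

The functions $g_X$ and $g_Y$ are arbitrary. The estimand is $\beta=E[Y^{x+1}-Y^x|V]$.

Let $P$ be the law of $(Z,V)$. We call $A=E[Z|V]$ the *index* and $W=Z-A$ the *residual*, and assume $\sigma^2=EW^2>0$. With $\gamma=\alpha\beta$, $f_X=E[X|V]$ and $f_Y=E[Y|V]$,

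$$E[X|Z,V]=\alpha W+f_X(V),\qquad E[Y|Z,V]=\gamma W+f_Y(V).\tag{1}$$

We say that the residual is *normal* if $W\sim N(0,\sigma^2)$ independently of $V$. This is the case in the simulations of [2].

### 2.2 Study Designs and Estimators

The two studies are independent random samples from one population. A subvector $S$ of $V$, possibly empty, is collected in both. We consider two designs:

- **Design MS.** The main study records $(Y,Z,V)$ and the validation study records $(X,Z,S)$.
- **Design VS.** The main study records $(Y,Z,S)$ and the validation study records $(X,Z,V)$.

We call the study that records $V$ *complete* and the other *reduced*. Their sizes are $N'$ and $N$, respectively. The complete study identifies $P$ and one of the two slopes in (1).

Let $T$ be the response in the reduced study, so $T=X$ under MS and $T=Y$ under VS. We estimate the remaining slope by

$$\frac1N\sum_{i=1}^N T_i\,h(Z_i,S_i),\qquad\text{where } Eh=0\text{ and }E[hW]=1,\tag{2}$$

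and estimate $\beta$ by $\hat\gamma/\hat\alpha$. The bias of (2) is the covariance of $E[T|V]$ with $E[h|V]$. Choosing $E[h|V]=0$ removes it, as in functional differencing [9], but such an $h$ need not exist.

### 2.3 Directed Acyclic Graphs

Every DAG in [2] contains $X\to Z$ and $X\to Y$, and a subscript lists the variables into which $V$ points. The design rule concerns $V_{2(-ZY)}$, $V_{3(X-Y)}$ and $V_{4(XZY)}$, in DAGs 2, 3 and 4. Conditions C.1–C.3 allow all three arrows, so we work under DAG 4 until section 3.4.

## 3 Identification and Efficiency with a Covariate in One Study

### 3.1 Identification of the Causal Effect

We say that $\beta$ is *identified at $P$* if any two laws that satisfy C.1–C.3, have marginal $P$, and give the same observed-data distributions have the same $\beta$. Define

$$J=\inf\big\{E\,q(V)^2:\ E[q(V)|Z,S]=E[W|Z,S]\big\},\tag{3}$$

with $J=\infty$ if there is no square-integrable solution. Adding $A$ to $q$ shows that $J<\infty$ exactly when some square-integrable function of $V$ has regression on $(Z,S)$ equal to $Z$.

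Let $I(A)=\int p'^2/p$ be the Fisher information of $A$ if it has an absolutely continuous density $p$ on $\mathbb R$, and let $I(A)=\infty$ otherwise. Write $I(A|S)$ for the same quantity under the conditional law given $S$.

**Result 1.** *Under either design, $\beta$ is identified at $P$ if and only if $J=\infty$. Moreover:*

*(a) If the residual is normal, then $J=\sigma^4E[I(A|S)]$.*

*(b) If $A$ is bounded, $W$ is independent of $V$, and $Ee^{tW}=\infty$ for some real $t$, then $J=\infty$.*

*(c) If the covariates outside $S$ take finitely many values and $Z$ is unbounded given $S$, then $J=\infty$.*

Part (b) covers logistic, centered gamma and finite-variance $t$ residuals. Tang et al. assume that $E[V|Z]$ is linear. If $S$ is empty and $\operatorname{Cov}(V,Z)\neq0$, that assumption forces $J<\infty$, so under it their rule for $V_{4(XZY)}$ does apply to all estimators.

### 3.2 Minimax Risk for an Arbitrary Covariate Distribution

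Fix $0<\underline\alpha<\overline\alpha$ and $B,R>0$. Let $\mathcal M(P)$ consist of the laws that satisfy C.1–C.3, have marginal $P$, and obey

$$\underline\alpha\le\alpha\le\overline\alpha,\qquad|\beta|\le B,\qquad \operatorname{sd}(f_X),\operatorname{sd}(f_Y)\le R,\qquad EX^2,EY^2\le M^2.$$

Thus $R$ bounds the strength of the covariate effects. The constant $M$ is fixed and exceeds a threshold that depends only on $\overline\alpha,B,R,\sigma$. Put

$$\rho=\inf_{\hat\beta}\ \sup_{\mathcal M(P)}\ \{E(\hat\beta-\beta)^2\}^{1/2}.$$

The infimum is over all estimators, including those that use $P$. Let $\kappa=B/\underline\alpha$ under MS and $\kappa=1/\underline\alpha$ under VS. Following the modulus of continuity approach of Donoho [10], define

$$\omega(\varepsilon)=\inf\big\{R\operatorname{sd}(E[h|V])+\varepsilon\|h\|_\infty:\ h=h(Z,S)\text{ bounded},\ Eh=0,\ E[hW]=1\big\}.\tag{4}$$

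The function $\omega$ is nondecreasing, $\omega(\varepsilon)/\varepsilon$ is nonincreasing, and $\omega(\varepsilon)\ge\varepsilon/E|W|$.

**Result 2.** *Under either design, the following hold for every $P$.*

*(a) For all sample sizes,*

$$c\min\{1,\omega(N^{-1/2})\}\ \le\ \rho\ \le\ \kappa\,\omega(MN^{-1/2})+\frac{2M\max(1,B)}{\underline\alpha\,E|W|\sqrt{N'}},\tag{5}$$

*where $c>0$ depends only on $\underline\alpha,\overline\alpha,B$.*

*(b) As $\varepsilon\downarrow0$, $\omega(\varepsilon)\to R/\sqrt J$.*

*(c) Let $N\to\infty$. Suppose that $J=\infty$, that $N'^{-1/2}=o(\omega(N^{-1/2}))$, and that $\omega(\delta N^{-1/2})\sim\omega(N^{-1/2})$ for every fixed $\delta>0$. Then $\rho\sim\kappa\,\omega(N^{-1/2})$.*

*(d) If $A$ is bounded and $W$ is Laplace and independent of $V$, then $\omega(\varepsilon)=O(\varepsilon)$.*

The last term in (5) is the ordinary sampling error of the complete study. Apart from that term, the two bounds agree up to constants.

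### 3.3 Rates under a Normal Residual

In this section the residual is normal, $S$ is empty and $|A|\le L$.

**Result 3 (categorical covariates).**

*(a) If $A$ takes finitely many values, then $\omega(\varepsilon)\asymp\varepsilon$. Otherwise $\omega(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.*

*(b) Fix $K\ge2$, $L$ and $\sigma$. Over all $P$ under which $A$ takes at most $K$ values, $\sup_P\omega(\varepsilon)\asymp\varepsilon^{1/(2K-1)}$ as $\varepsilon\downarrow0$. Hence, if $N'\ge N^{1/(2K-1)}$,*

$$\sup_P\rho\asymp N^{-1/(4K-2)}.$$

The same exponent arises in estimating an unknown $K$-point mixing distribution [11,12], and our lower bound borrows the moment-matching idea of that literature. Here the mixing distribution is known, and the difficulty comes from the unknown covariate effect.

For a continuous index, let $s_d$ be the polynomial of degree at most $d$ that solves

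$$E[s_d(A)A^j]=jE[A^{j-1}],\qquad j=0,\dots,d,\tag{6}$$

where the right side is zero for $j=0$. Put $I_d=E\,s_d(A)^2$. These are the polynomial score and polynomial Fisher information of Kagan [13]. With $\xi\sim N(0,1)$ and $i^2=-1$, we use in (2) the weight

$$h(z)=\frac{E\,s_d(z+i\sigma\xi)}{\sigma^2I_d}\,\mathbf 1\{|z|\le z_N\},\tag{7}$$

which satisfies the constraints in (2) apart from the truncation. The tuning constants are

$$z_N=\sqrt{\log N}\,\log\log N,\qquad \eta=(\log\log N)^{-1/2},\qquad d=\Big\lfloor\frac{(1-\eta)\log N}{\log\log N}\Big\rfloor.$$

The complex argument is Stefanski's device for removing normal noise [14].

When $A$ is linear in $V$, there is a *plug-in estimator*. In the complete study, regress $Z$ on $V$ to obtain $\hat A$, $\hat W$ and $\hat\sigma$. Estimate that study's slope by regressing its response on $\hat W$. Solve (6) with the empirical moments of $\hat A$, and estimate the other slope by (2) and (7). Finally, clip $\hat\alpha$ to $[\underline\alpha,\overline\alpha]$ and $\hat\gamma/\hat\alpha$ to $[-B,B]$. If a linear system is singular, set $\hat\beta=0$.

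**Result 4 (continuous covariates).** *Let $V$ have a positive, continuously differentiable density on a compact rectangle in $\mathbb R^k$, and no mass outside it. Let $A$ be linear in $V$ with $k$ nonzero slopes, and let $p$ be its density and $[a,b]$ its range. Let $N\to\infty$, with $N'$ at least a fixed positive power of $N$. Under either design:*

*(a) If $k=1$,*
$$\rho\sim\frac{\kappa R}{\sigma^2}\left(\frac{b-a}{p(a)+p(b)}\right)^{1/2}\frac{\log\log N}{\log N}.$$

*(b) If $k=2$, with one-sided derivatives at the endpoints,*
$$\rho\sim\frac{\kappa R}{\sigma^2}\Big\{2\big(|p'(a)|+|p'(b)|\big)\log\log N\Big\}^{-1/2}.$$

*(c) If $k\ge3$, then $\beta$ is not identified and $\rho$ is bounded away from zero.*

*In (a) and (b), the maximum root mean squared error of the plug-in estimator over $\mathcal M(P)$ is $(1+o(1))\rho$.*

Each additional covariate makes $p$ smoother at the ends of its range. A jump supplies information of order $d^2$, a corner supplies information of order $\log d$, and the smoother edges for $k\geq3$ supply only a bounded amount.

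### 3.4 Using the Absence of an Arrow

**Result 5.** *Let $S$ be empty.*

*(a) Under design MS, $\beta$ is identified at every $P$ in DAG 2. The same holds in DAG 3 if $E[Z|X]$ is linear. In both cases*

$$\beta=\frac{E[YW]}{\operatorname{Cov}(X,Z)-\operatorname{Cov}(X,A)},\tag{8}$$

*where $\operatorname{Cov}(X,A)$ is $0$ in DAG 2 and $\operatorname{Var}(A)\operatorname{Var}(X)/\operatorname{Cov}(X,Z)$ in DAG 3.*

*(b) Under design VS with a normal residual, $\beta$ is identified within either of these two submodels if and only if $I(A)=\infty$.*

Part (a) is elementary, and its DAG 3 case is essentially that of Guo et al. [4]. We include it to complete Table 1.

**Table 1.** Identification of $\beta$ under a normal residual

| Covariate | Collected in main study only | Collected in validation study only |
|---|---|---|
| DAG 2, $V_{2(-ZY)}$ | always | iff $I(A)=\infty$ |
| DAG 3, $V_{3(X-Y)}$, linear $E[Z\mid X]$ | always | iff $I(A)=\infty$ |
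| DAG 4, $V_{4(XZY)}$ | iff $I(A)=\infty$ | iff $I(A)=\infty$ |

## 4 Worked Example

We take a model patterned on the DAG 4 simulation in [2]:

$$X=0.4V+e_x,\qquad Z=0.5X+0.1V+e_z.$$

The errors are normal, independent of each other and of $V$, with standard deviations 1 and 0.5. Then $A=0.3V$ and $\sigma^2=0.5$.

If $V\sim N(0,1)$, then $I(A)=1/0.09$. The effect is not identified under either design, and $\omega(\varepsilon)\to0.6R$.

If $V\sim\text{Bernoulli}(0.4)$, let $h(z)=z(z-0.3)-0.5$. Then $E[h|V]=A(A-0.3)=0$ and $E[hW]=-0.03$, so

$$\beta=E[Yh(Z)]\,/\,E[Xh(Z)].$$

Neither expectation involves $V$, which is needed only to learn $h$. However, the correlation of $h(Z)$ with $W$ is about $-0.06$, so this estimator is imprecise. Result 3(b) describes the worst case of this phenomenon over all estimators.

## 5 Discussion

### 5.1 Summary of Main Results

Collecting a confounder in both studies is not necessary for consistent estimation. The types $V_{2(-ZY)}$ and $V_{3(X-Y)}$ can be left out of the validation study through (8). Categorical covariates of any type can be left out of either study when the surrogate is unbounded.

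The cost can be severe, as Table 2 shows. For a continuous $V_{4(XZY)}$ and a normal residual, our lower bounds support the practical advice of [2] and extend it to all estimators.

**Table 2.** Order of the minimax error in the settings of Results 3 and 4, with $N'\ge N$

| Covariates missing from one study | Order of $\rho$ |
|---|---|
| Categorical, fixed distribution | $N^{-1/2}$ |
| $K$ categories, least favorable distribution | $N^{-1/(4K-2)}$ |
| One continuous | $\log\log N/\log N$ |
| Two continuous | $(\log\log N)^{-1/2}$ |
| Three or more continuous | $1$ |

### 5.2 Other Models

Under DAG 4, the positive results rely on the constant slopes in C.2 and C.3 and on a common law $P$ in the two studies. We have not treated effect modification or logistic outcome models. The upper bounds in Results 2 and 3 use $P$, while the estimator in Result 4 does not.

The lower bounds allow arbitrary error distributions with bounded second moments. Non-identification means that two indistinguishable laws exist in this model. Further restrictions, such as independent errors or linear covariate effects, may permit faster rates.

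---

# Supplemental Material

We write $O=(Z,S)$ and $\|\cdot\|$ for the $L^2$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

## S1 Construction of Indistinguishable Laws

### S1.1 Two Lemmas

**Lemma 1.** *Let $\varepsilon,t>0$. If some $u(V)$ satisfies*

$$\operatorname{sd}(u)\le R,\qquad E\big|E[tW-u\,|\,O]\big|\le\varepsilon,\tag{A1}$$

*then $t\le\omega(\varepsilon)$. Conversely, such a $u$ exists whenever $t<\omega(\varepsilon)$.*

*Proof.* For $h$ as in (4), condition (A1) gives

$$t=E[hu]+E[h(tW-u)]\le R\operatorname{sd}(E[h|V])+\varepsilon\|h\|_\infty.$$

Now suppose that no $u$ satisfies (A1). Then $tE[W|O]$ lies outside the convex set

$$\mathcal C=\{E[u|O]+e(O):\operatorname{sd}(u)\le R,\ E|e|\le\varepsilon\},$$

which has nonempty interior in $L^1(O)$. By the Hahn–Banach theorem, some bounded $h(O)\ne0$ has $tE[hW]\ge\sup_{g\in\mathcal C}E[hg]$. Since $\mathcal C$ contains all constants, $Eh=0$. The supremum then equals $R\operatorname{sd}(E[h|V])+\varepsilon\|h\|_\infty>0$. Dividing $h$ by $E[hW]$ gives $\omega(\varepsilon)\le t$. ∎

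**Lemma 2 (masking).** *Consider two laws, labeled $+$ and $-$, with square-integrable variables $T_\pm$ and a vector $U$ that has the same distribution under both. Let $\Delta=E[T_+|U]-E[T_-|U]$. One can add to $T_\pm$ a noise with mean zero given all existing variables so that the resulting $T_\pm^*$ satisfy*

$$E\,T_\pm^{*2}\le ET_+^2+ET_-^2+1,\qquad \mathrm{KL}\{(T_+^*,U),(T_-^*,U)\}\le\tfrac12(E|\Delta|)^2.$$

*Proof.* Under the law $\pm$, draw $T'_\mp$ from the conditional distribution of $T_\mp$ given $U$, and draw $\xi\sim N(0,1)$. Take them independent of each other and of everything else given $U$. Set

$$T_\pm^*=T_\pm+\big(T'_\mp-E[T_\mp|U]\big)+v(U)^{1/2}\xi,\qquad v=|\Delta|/E|\Delta|,$$

with $v=0$ if $E|\Delta|=0$. The three terms are orthogonal, which gives the moment bound.

Given $U$, we have $T_\pm^*=E[T_\pm|U]+Q+v^{1/2}\xi$, where $Q$ is the sum of independent centered copies of $T_+$ and $T_-$. The law of $Q$ given $U$ does not depend on the sign. Adding $Q$ cannot increase the Kullback–Leibler divergence, which is therefore at most $E[\Delta^2/(2v);\,v>0]=\frac12(E|\Delta|)^2$. ∎

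### S1.2 The Two Laws

Let $0\le\varepsilon\le1$ and $0<t\le t_0=\min\{(\overline\alpha-\underline\alpha)/2,\,B\underline\alpha\}$. Let $u$ satisfy (A1), so that $|Eu|\le1$. Choose parameters as follows, and put $\beta_\pm=\gamma_\pm/\alpha_\pm$.

| Design | $\alpha_\pm$ | $f_{X,\pm}$ | $\gamma_\pm$ | $f_{Y,\pm}$ |
|---|---|---|---|---|
| MS | $\underline\alpha+t\pm t$ | $\mp u$ | $B\underline\alpha$ | $0$ |
| VS | $\underline\alpha$ | $0$ | $\pm t$ | $\mp u$ |

Draw $(Z,V)$ from $P$ and proceed in three steps.

1. Apply Lemma 2 to $\alpha_\pm W+f_{X,\pm}$, taking as $U$ the part of $(Z,V)$ recorded in the validation study.
2. Round the result at random, without bias, to one of the two neighboring points of $\mathbb Z+\Phi(Z)$, where $\Phi$ is the standard normal distribution function. Call it $X_\pm$.
3. Apply Lemma 2 to $\beta_\pm(X_\pm-f_{X,\pm})+f_{Y,\pm}$, taking as $U$ the part of $(Z,V)$ recorded in the main study. Call the result $Y_\pm$.

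Every added noise has conditional mean zero, so C.2 and C.3 hold with the tabulated parameters. Step 2 makes $Z$ a function of $X_\pm$, so C.1 holds. That step applies the same Markov kernel to the validation data under both signs, so it does not increase the divergence. The second moments satisfy

$$EX_\pm^2\le2(\overline\alpha^2\sigma^2+R^2+1)+2=:M_1,\qquad EY_\pm^2\le2(B^2M_1+R^2+1)+1.$$

These bounds define the threshold for $M^2$, and both laws belong to $\mathcal M(P)$.

In the complete study $\Delta=0$, and in the reduced study $E|\Delta|\le2\varepsilon$. For the whole data set, we therefore have

$$\mathrm{KL}\le2N\varepsilon^2,\qquad\frac{|\beta_+-\beta_-|}2\ge\frac{\kappa t}{1+2t/\underline\alpha}.\tag{A2}$$

## S2 Identification and Minimax Risk

### S2.1 Proof of Result 1

Suppose that two laws agree on the observed data. They have the same slope in the complete study. In the reduced study, write their regressions (1) as $\tau W+u$ and $\tau'W+u'$. Then

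$$(\tau-\tau')E[W|O]=E[u'-u|O].$$

If $J=\infty$, this forces $\tau=\tau'$, so the two values of $\beta$ agree.

If $J<\infty$, take a solution $q$ of the equation in (3). Apply S1.2 with $\varepsilon=0$, a small $t$ and $u=tq$. By (A2), the two laws give identical data distributions and different values of $\beta$.

**(a)** The equation in (3) is equivalent to $E[(q-W)e^{itZ}|S]=0$ for all real $t$. Let $\bar q=E[q|A,S]$. Dividing by $e^{-\sigma^2t^2/2}$, the equation becomes

$$E[\bar q\,e^{itA}|S]=it\sigma^2E[e^{itA}|S].\tag{A3}$$

Using rational $t$ and continuity, (A3) holds for all $t$ at almost every value of $S$. Fix such a value, and let $\mu$ be the conditional law of $A$. Then (A3) says that the distributional derivative of $\mu$ is the finite measure $-\bar q\mu/\sigma^2$.

It follows that $\mu$ has a density $p$ of bounded variation. Its derivative is then the integrable function $-\bar qp/\sigma^2$, so $p$ is absolutely continuous and $\bar q=-\sigma^2p'/p$. Hence $Eq^2\ge E\bar q^2=\sigma^4E[I(A|S)]$.

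Conversely, if the last expression is finite, integration by parts shows that $q=-\sigma^2p'/p$ satisfies (A3).

**(b)** Suppose that $q$ solves the equation in (3). Let $\varphi_A$ and $\varphi_W$ be characteristic functions, and let $Q(t)=E[qe^{itA}]$. The identity $E[qe^{itZ}]=E[We^{itZ}]$ gives $\varphi_A\varphi_W'=iQ\varphi_W$. Thus, for real $t$ near zero,

$$\varphi_W(t)=\exp\int_0^t iQ/\varphi_A.$$

Since $A$ is bounded, $Q$ and $\varphi_A$ are entire, and $\varphi_A>0$ on the imaginary axis. So $\varphi_W$ is analytic near zero and continues analytically along the whole imaginary axis.

By Theorem 7.1.1 of [15], a characteristic function that is analytic near zero is given by its Fourier integral in a maximal horizontal strip. It is singular wherever the boundary of that strip meets the imaginary axis. The strip must therefore be the whole plane, so $Ee^{tW}<\infty$ for all real $t$, a contradiction.

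**(c)** A solution would give $E[q+A|Z,S]=Z$. Given $S$, the function $q+A$ takes finitely many values, so $Z$ would be bounded given $S$. ∎

### S2.2 Proof of Result 2

**(a) and (c).** For $h$ as in (4), estimator (2) has bias at most $R\operatorname{sd}(E[h|V])$ and standard deviation at most $M\|h\|_\infty N^{-1/2}$.

In the complete study, use the weight $\{\operatorname{sign}W-E[\operatorname{sign}W|V]\}/E|W|$. It gives an unbiased slope estimate with standard deviation at most $2M/(E|W|\sqrt{N'})$. After clipping $\hat\alpha$ to $[\underline\alpha,\overline\alpha]$,

$$|\hat\beta-\beta|\le\big(|\hat\gamma-\gamma|+B|\hat\alpha-\alpha|\big)/\underline\alpha.\tag{A4}$$

Taking the infimum over $h$ proves the upper bound.

For the lower bound, let $0<\delta<1$ and $\varepsilon=\delta N^{-1/2}$. By Lemma 1, the construction in S1.2 applies to every $t<t_*=\min\{t_0,\omega(\varepsilon)\}$. By (A2) and Pinsker's inequality, the two data distributions are within total variation distance $\delta$. Integrate

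$$(\hat\beta-\beta_+)^2+(\hat\beta-\beta_-)^2\ge(\beta_+-\beta_-)^2/2$$

against the minimum of the two distributions, and let $t\uparrow t_*$. This gives

$$\rho\ge\sqrt{1-\delta}\;\frac{\kappa t_*}{1+2t_*/\underline\alpha}.$$

Taking $\delta=1/2$ proves (a). Under the hypotheses of (c), part (b) gives $t_*\to0$. Letting $N\to\infty$ and then $\delta\downarrow0$ matches the upper bound.

**(b)** If $q$ solves the equation in (3), then $t=R/\|q\|$ and $u=tq$ satisfy (A1) for every $\varepsilon$. So $\omega(\varepsilon)\ge R/\sqrt J$.

Conversely, suppose that $0<t<\omega(\varepsilon)$ for all $\varepsilon>0$. The functions $u_\varepsilon$ given by Lemma 1 satisfy $\|u_\varepsilon\|^2\le R^2+\varepsilon^2$. A weak limit point $u$ as $\varepsilon\downarrow0$ has $\|u\|\le R$ and $E[u|O]=tE[W|O]$. Hence $J\le R^2/t^2$.

**(d)** Let $W$ have density $e^{-|w|/\nu}/(2\nu)$. Take a smooth, nonzero $H\ge0$ with compact support strictly to the right of the range of $A$, and put $h=H-\nu^2H''$. Integrating by parts twice gives

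$$Eh(x+W)=H(x),\qquad E[Wh(x+W)]=\int H(x+w)\operatorname{sign}(w)e^{-|w|/\nu}\,dw.$$

Thus $h$ is bounded, $E[h|V]=0$ and $E[hW]>0$. Normalizing $h$ in (4) gives $\omega(\varepsilon)=O(\varepsilon)$. ∎

## S3 Rates under a Normal Residual

Throughout this section, if $H(x)=Eh(x+W)$, then

$$E[h(Z)|V]=H(A),\qquad E[h(Z)W]=\sigma^2EH'(A).\tag{B1}$$

**Lemma 3.** *Let $|A|\le L$ and $d\ge1$. Suppose that a square-integrable $s(A)$ satisfies $E[sH(A)]=EH'(A)$ for all polynomials $H$ of degree at most $d$. Then*

$$\omega(\varepsilon)\ge\frac R{\sigma^2\|s\|}\qquad\text{whenever}\qquad\varepsilon\ge R\sum_{j>d}\frac{(j+1)(L/\sigma)^j}{\sqrt{j!}}.$$

*Proof.* Let $t=R/(\sigma^2\|s\|)$ and $u=t\sigma^2s$, so that $\|u\|=R$. Let $\phi$ be the density of $W$. Then

$$E\big|E[tW-u|Z]\big|=t\sigma^2\int\Big|E\big[\partial_x\phi(z-x)|_{x=A}-s\,\phi(z-A)\big]\Big|\,dz.$$

Insert the Hermite expansion $\phi(z-x)=\phi(z)\sum_j(x/\sigma)^j\mathrm{He}_j(z/\sigma)/j!$. The coefficient of $\phi(z)\mathrm{He}_j(z/\sigma)/j!$ is $\sigma^{-j}E[jA^{j-1}-sA^j]$, which vanishes for $j\le d$.

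Since $1=E[sA]\le L\|s\|$, every coefficient is at most $(j+1)(L/\sigma)^j\|s\|$ in absolute value. Also $\int\phi(z)|\mathrm{He}_j(z/\sigma)|\,dz\le\sqrt{j!}$. So (A1) holds, and Lemma 1 applies. ∎

### S3.1 Proof of Result 3

**Upper bounds.** Translate $A$ so that an atom of mass at least $1/K$ is at zero. Let $\lambda=1/(2L)$ and $\psi(x)=\sin\lambda x$, which is increasing on the range of $A$. Let $x_l$ be the images of the atoms under $\psi$.

Fix $0<\delta<1$ and put $\Lambda=2K+1$. At most $K-1$ of the $x_l$ are nonzero, so one of the $K$ intervals $(\Lambda^j\delta,\Lambda^{j+1}\delta]$, $0\le j<K$, contains no $|x_l|$. Let $\delta'$ be its left endpoint. Call an atom *near* if $|x_l|\le\delta'$ and *far* otherwise, and set

$$G(x)=x\prod_{l\text{ far}}(1-x/x_l)^2.$$

At far atoms $G=G'=0$, and $G'(0)=1$. For $|x|\le\delta'$ we have $|G(x)|\le C\delta$. For such $x$ and far $l$ we also have $|x/(x_l-x)|\le1/(2K)$, so

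$$G'(x)=\prod_{l\text{ far}}(1-x/x_l)^2\,\Big\{1-2\sum_{l\text{ far}}\frac x{x_l-x}\Big\}\ge0.$$

Therefore $H=G\circ\psi$ satisfies $|H(A)|\le C\delta$ and $EH'(A)\ge\lambda/K$.

The function $H$ is a trigonometric polynomial of degree at most $2K-1$. The absolute values of its coefficients sum to at most $(2/\delta)^{2K-2}$. Multiply the coefficient of $e^{ij\lambda x}$ by $e^{j^2\lambda^2\sigma^2/2}$ to obtain $h$ with $Eh(x+W)=H(x)$. Centering and normalizing $h$ gives, by (B1),

$$\omega(\varepsilon)\le C\big(\delta+\varepsilon\delta^{-(2K-2)}\big),$$

where $C$ depends only on $K,L,R,\sigma$. The choice $\delta=\varepsilon^{1/(2K-1)}$ proves the upper bound in (b).

For a fixed $P$, choose $\delta$ so small that zero is the only near atom. Then $H(A)=0$, and $\omega(\varepsilon)=O(\varepsilon)$.

**Lower bound in (b).** Fix distinct $y_1,\dots,y_K\in[-L,L]$. Let $\Pi(y)=\prod_l(y-y_l)$, and give $y_l$ probability $\pi_l\propto\Pi'(y_l)^{-2}$.

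A polynomial $H$ of degree at most $2K-2$ that vanishes at every $y_l$ has the form $\Pi G$, with $\deg G\le K-2$. For such $H$,

$$\sum_l\pi_lH'(y_l)\ \propto\ \sum_l\frac{G(y_l)}{\Pi'(y_l)}=0,$$

because the last sum is a divided difference of $G$ of order $K-1$. So on polynomials of degree at most $2K-2$, the functional $\sum_l\pi_lH'(y_l)$ depends only on the values $H(y_l)$. It can thus be written as $\sum_l\pi_ls_lH(y_l)$ for some numbers $s_l$.

For $0<\delta\le1$, let $A=\delta y_l$ and $s=s_l/\delta$ with probability $\pi_l$. Lemma 3, with $d=2K-2$ and $\delta L$ in place of $L$, gives $\omega(C\delta^{2K-1})\ge c\delta$. This proves the claim for $\omega$, and (5) gives the claim for $\rho$.

**Converse in (a).** Suppose that $\omega(\varepsilon)\le C\varepsilon$ for small $\varepsilon$. Near-minimizers in (4) are then uniformly bounded, and their conditional means given $V$ tend to zero in $L^2$. A weak limit point is a bounded $h$ with $E[h|V]=0$ and $E[hW]=1$.

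The corresponding $H$ is real analytic and vanishes on the support of $A$. If this bounded support is infinite, then $H\equiv0$, contradicting (B1). Since $\omega(\varepsilon)/\varepsilon$ is monotone, it must tend to infinity. ∎

### S3.2 Proof of Result 4

**Step 1: reduction to $I_d$.** Let $d_\pm=\lfloor(1\pm\eta)\log N/\log\log N\rfloor$. We claim that, for fixed $\delta>0$ and large $N$,

$$\frac R{\sigma^2\sqrt{I_{d_+}}}\le\omega(\delta N^{-1/2})\le\frac{R+o(1)}{\sigma^2\sqrt{I_{d_-}}}.\tag{B2}$$

For $d=d_+$, the series in Lemma 3 is at most $C^d/\sqrt{d!}$. By Stirling's formula, this is at most $N^{-1/2-\eta/8}=o(N^{-1/2})$. Taking $s=s_d$ proves the left inequality.

Now let $d=d_-$. Write $|H|_1$ for the sum of the absolute coefficients of a polynomial. The density $p$ is bounded below on some interval. Expanding in the Legendre polynomials of that interval shows that

$$|H|_1\le C^d\|H(A)\|\qquad\text{if }\deg H\le d.\tag{B3}$$

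Hence the inverse of the matrix in (6) has norm at most $C^d$, and $|s_d|_1\le C^d$.

Let $h_0(z)=Es_d(z+i\sigma\xi)$. Since $E(W+i\sigma\xi)^j=0$ for $j\ge1$, we have $Eh_0(x+W)=s_d(x)$. Minkowski's inequality gives $|h_0(z)|\le C^d(1+|z|+\sigma\sqrt d)^d$. Consequently, for large $N$,

$$\max\Big\{\sup_{|z|\le z_N}|h_0(z)|,\ \big(Eh_0(Z)^4\big)^{1/4}\Big\}\le(Cz_N)^d\le N^{1/2-\eta/4}=o(N^{1/2}).\tag{B4}$$

Eventually $\Pr(|Z|>z_N)\le N^{-8}$, so truncation changes $h_0$ by at most $N^{-1}$ in $L^2$. By (B1), the truncated and centered function $h$ has

$$\operatorname{sd}(E[h|V])=\sqrt{I_d}+o(1),\qquad E[hW]=\sigma^2I_d+o(1),\qquad\|h\|_\infty=o(N^{1/2}).$$

As $I_d\ge L^{-2}$, normalizing $h$ proves the right inequality in (B2).

By (6) and the Cauchy–Schwarz inequality,

$$I_d=\sup_{\deg H\le d}\frac{\{EH'(A)\}^2}{EH(A)^2}.$$

In Steps 2 and 3 we rescale $[a,b]$ to $[0,1]$ and write $\|H\|=\|H(A)\|$. We use the Legendre bound

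$$\sup_{[0,1]}H^2\le(d+1)^2\int_0^1H^2\qquad\text{if }\deg H\le d.\tag{B5}$$

With $P_j$ the Legendre polynomials, the kernel $\Gamma_d(x)=\sum_{j\le d}(2j+1)P_j(2x-1)$ has $\Gamma_d(1)=\int_0^1\Gamma_d^2=(d+1)^2$.

**Step 2: one covariate.** Here $p$ is positive and continuously differentiable on $[0,1]$. With $p_0=p(0)$ and $p_1=p(1)$, integration by parts gives

$$EH'(A)=p_1H(1)-p_0H(0)+O(\|H\|).$$

Let $r=\lceil\sqrt d\rceil$. Uniformly in $x$, we have $p_1x^{2r}\le\{\mathbf 1(x>1/2)+o(1)\}p(x)$. Applying (B5) to $x^rH$ gives

$$p_1H(1)^2\le(d+r+1)^2\Big\{\int_{1/2}^1H^2p+o(1)\|H\|^2\Big\}.$$

Add the corresponding bound at zero and apply the Cauchy–Schwarz inequality. This gives $I_d\le(p_0+p_1+o(1))d^2$.

For the reverse inequality, let $G=x^r\Gamma_{d-r}$, $D=(d-r+1)^2$ and $H(x)=G(x)-G(1-x)$. Then $H(1)=-H(0)=D$. We have $\int G^2p\le D\sup_x x^{2r}p(x)=(p_1+o(1))D$, and similarly for the reflected term. The cross term is $O(4^{-r}D)$. Thus

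$$\|H\|^2\le(p_0+p_1+o(1))D,\qquad EH'(A)=(p_0+p_1+o(1))D.$$

So $I_d\sim(p_0+p_1)d^2$. On the original scale,

$$I_d\sim\frac{p(a)+p(b)}{b-a}\,d^2.\tag{B6}$$

**Step 3: two covariates.** After shifting and rescaling coordinates, $A=V_1+V_2$, where $V$ has density $\pi$ on $[0,L_1]\times[0,L_2]$ and $L_1+L_2=1$. For $0\le x\le1$,

$$p(x)=\int_{\max(0,x-L_2)}^{\min(L_1,x)}\pi(v,x-v)\,dv.\tag{B7}$$

So $p$ is Lipschitz, positive on $(0,1)$ and zero at both ends. Its derivative has limits $\lambda_0>0$ at zero and $-\lambda_1<0$ at one. In particular, $p(x)\ge cx(1-x)$ and $EH'(A)=-\int Hp'$.

Let $\zeta=1/\{4(d+1)^2\}$. By (B5), the two end intervals of length $\zeta$ contribute at most half of $\int_0^1H^2$. Hence $\int_0^1H^2\le Cd^2\|H\|^2$, and a second use of (B5) gives $\sup|H|\le Cd^2\|H\|$. The end intervals therefore contribute $O(\|H\|)$ to $\int Hp'$. On the remaining interval,

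$$\int_\zeta^{1-\zeta}p'^2/p=\{2(\lambda_0+\lambda_1)+o(1)\}\log d.$$

The Cauchy–Schwarz inequality now gives $I_d\le\{2(\lambda_0+\lambda_1)+o(1)\}\log d$.

For the reverse inequality, define a polynomial $F$ of degree $d-1$ by

$$F(\sin^2\theta)=\Big\{\frac{\sin d\theta}{d\sin\theta}\Big\}^2.$$

It satisfies $F(0)=1$ and $0\le F(x)\le\min\{1,1/(d^2x)\}$ on $[0,1]$. Markov's polynomial inequality gives $|F'|\le2d^2$ there. So the polynomial $G=(1-F)/x$ satisfies

$$\max\Big\{0,\frac1x-\frac1{d^2x^2}\Big\}\le G(x)\le\min\Big\{2d^2,\frac1x\Big\}.$$

It follows that $\int_0^1G=2\log d+O(1)$, and only $O(1)$ of this mass lies outside any fixed neighborhood of zero. Hence

$$\int Gp'=(2\lambda_0+o(1))\log d,\qquad\int G^2p\le\int G(x)\frac{p(x)}x\,dx=(2\lambda_0+o(1))\log d.$$

Take $H(x)=G(1-x)-G(x)$, for which $H^2\le G(x)^2+G(1-x)^2$. Using the same estimates at the other endpoint gives the matching lower bound. On the original scale,

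$$I_d\sim2\big(|p'(a)|+|p'(b)|\big)\log d.\tag{B8}$$

Both $d_+$ and $d_-$ are asymptotic to $\log N/\log\log N$. So (B2), (B6) and (B8) verify the hypotheses of Result 2(c) and prove parts (a) and (b).

**Step 4: three or more covariates.** Normalize as before, so that $A=\sum_jV_j$ and the rectangle has its lower corner at the origin. Integrating (B7) over the remaining coordinates shows that $p$ is Lipschitz on $\mathbb R$. It is positive inside its range.

Near zero, $p(x)=x^{k-1}\int\pi(xv)\,dv$, where the integral is over the unit simplex. This integral is positive and continuously differentiable in $x$, so $p'^2/p=O(x^{k-3})$. The other endpoint is treated in the same way. Thus $I(A)<\infty$, and Results 1(a), 2(a) and 2(b) prove part (c).

**Step 5: the plug-in estimator.** Call an error *negligible* if, for some $c>0$, it is $O(N^{-c})$ outside an event of probability $O(N^{-c})$, uniformly over $\mathcal M(P)$. Multiplication by $C^d=N^{o(1)}$ preserves this property.

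The covariates are bounded with nonsingular covariance, and $W$ is normal. So the least squares coefficients of $\hat A$ and the estimate $\hat\sigma^2$ have negligible errors. By Chebyshev's inequality and a union bound, so do the first $2d$ empirical moments of $\hat A$. The same holds for the slope in the complete study, by Chebyshev's inequality after truncating $W$ at $\pm\log N'$. By (B3), the coefficients of $\hat s_d$ and the number $\hat I_d$ also have negligible errors.

Condition on the complete study, on the event where all these errors are $O(N^{-c})$. The polynomial

$$\hat h_0(z)=E\,\hat s_d(z+i\hat\sigma\xi)=\exp(-\hat\sigma^2\partial^2/2)\,\hat s_d(z)$$

satisfies (B4), by the same argument as for $h_0$. Moreover,

$$E\hat h_0(x+W)=\exp\{(\sigma^2-\hat\sigma^2)\partial^2/2\}\,\hat s_d(x).$$

On polynomials of degree at most $d$, the operator $\partial^2$ has norm at most $d^2$ with respect to $|\cdot|_1$. So the last polynomial and its derivative differ negligibly from $s_d$ and $s_d'$ on $[-L,L]$.

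Write $E[T|Z,V]=\tau W+u$ in the reduced study. By (B1) and (B4), the sample mean of $T\hat h_0(Z)\mathbf 1\{|Z|\le z_N\}$ has variance $o(1)$ and expectation

$$\tau\sigma^2I_d+E[us_d]+o(1),\qquad\text{where }|E[us_d]|\le R\sqrt{I_d}.$$

After division by $\hat\sigma^2\hat I_d$, its root mean squared error for $\tau$ is at most $(R+o(1))/(\sigma^2\sqrt{I_d})$.

Now apply (A4). Since $|\hat\beta-\beta|\le2B$, the exceptional event contributes only a negative power of $N$, which is $o(\rho)$. ∎

## S4 Proof of Result 5

**(a)** By (1), $E[YW]=\beta E[XW]$ and $E[XW]=\alpha\sigma^2\ne0$. Since $W=Z-A$, this gives (8).

In DAG 2, $X\perp V$, so $\operatorname{Cov}(X,A)=0$.

In DAG 3, $E[Z|X,V]=\theta_0+\theta X$ with $\theta=\operatorname{Cov}(X,Z)/\operatorname{Var}(X)$. Here $\theta\neq0$, since otherwise $E[XW]=0$. The identity $\operatorname{Var}(A)=\operatorname{Cov}(Z,A)=\theta\operatorname{Cov}(X,A)$ gives the stated formula.

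**(b)** Sufficiency follows from Result 1. For necessity, suppose that $I(A)<\infty$. Write $W=W_1+W_2$, where $W_1$ and $W_2$ are $N(0,\sigma^2/2)$ and are independent of each other and of $V$. Put $Z^\circ=A+W_1$. Take $X=W_1$ for DAG 2 and $X=Z^\circ$ for DAG 3. In both cases C.3 holds with $\alpha=1/2$, and $Z^\circ$ is a function of $(X,V)$.

Result 1(a), applied to $(Z^\circ,V)$, gives a square-integrable $q(V)$ with $E[W_1-q|Z^\circ]=0$. Apply Lemma 2 to $T_\pm=\pm(W_1-q)$ with $U=Z^\circ$, and call the results $Y_\pm$. They satisfy C.2 with $\beta=\pm1$, and $(Y_+,Z^\circ)$ has the same law as $(Y_-,Z^\circ)$.

Finally, $Z=Z^\circ+W_2$, with $W_2$ independent of $(Y_\pm,X,V)$. Hence C.1 holds, and $(Y_+,Z)$ has the same law as $(Y_-,Z)$. The law of $(X,Z,V)$ does not depend on the sign, so neither study can distinguish $\beta=1$ from $\beta=-1$. ∎
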